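# Order without Optimality: Ordered Representations Far from the Minimum of the Rank-N-Contrast Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rank-N-Contrast (RnC) loss trains representations whose distances follow the order of continuous labels. Its existing guarantee requires the loss on a batch of $n$ samples to be within $O(n^{-2})$ of its lower bound, while a constant encoder has loss about $\log n$. We show that order already appears at the *opposite end* of this range. For well-spread labels and Euclidean features of fixed dimension $d$, a loss of $\log n-G$ forces almost all triplets to be ordered, with a margin exponential in $G$, as soon as $G$ is large. For scalar labels, the worst-case fraction of violations decays as $e^{-\Theta(G/d)}$, up to a factor independent of $n$ and a term for the label resolution. The proof rests on a rigidity lemma, which shows that features sampled along a line of labels nearly follow a helix. In unrestricted dimension the statement fails, and the right condition becomes an excess loss of $o(\log n)$. We also obtain guarantees for the data distribution and for nearest-neighbor regression.

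## 1 Introduction

A representation for regression should place samples with closer labels closer together. Zha et al. [1] designed the RnC loss for this purpose. Their main theorem states that the features of a batch are *$\delta$-ordered*, meaning correctly ordered with margin $1/\delta$, once the loss is close enough to a lower bound $L^\star$.

The required closeness is severe. For $n$ samples, their proof needs an excess loss below $e^{-1/\delta}/(n(n-1))$. A constant encoder has loss about $\log n$, so nearly the whole range of useful loss values is left uncovered, and the covered part shrinks as the batch grows.

We measure the loss by its *gain over the constant encoder* instead. When the feature dimension is fixed and the labels fill their range, we prove that any gain tending to infinity orders almost all triplets. For example, a loss of $\log n-\log\log\log n$ suffices. Our results are the following.

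- For arbitrary labels and similarities, we enlarge the threshold of [1] and bound the fraction of violations at every loss value (Theorem 1).
- In fixed dimension, we bound this fraction exponentially in the gain. After few samples are removed, *every* triplet with a small label gap or more is ordered (Theorem 3, the main result).
- For scalar labels, we show that the exponent in the bound on this fraction is optimal up to an absolute factor. We also show that an unbounded gain and a restriction on the dimension are both necessary (Theorem 4).
- We transfer the guarantee to the data distribution and to a regressor (Corollaries 1 and 2).

## 2 Related Work

**Contrastive Learning for Regression.** The closest result is Theorem 3 of [1]. SupReMix [2] also obtains order as its loss approaches the infimum. Omar and Gal [3] prove a local property of RnC: for one anchor, slightly correcting a misordered pair lowers the loss. Vock et al. [4] characterize exact optima of weighted InfoNCE losses. We know of no earlier result that deduces order from the gain of RnC over a constant encoder.

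**Ranking Losses.** For one anchor, RnC is a listwise likelihood, equivalently a Cox partial likelihood. Such losses have long been compared with ranking errors [5, 6], and Theorem 1 is an elementary bound of that kind. Their values need not track concordance [7]. Our main theorem uses the additional fact that all anchors share one Euclidean configuration.

**Ordinal Embedding.** Exact distance comparisons determine a dense configuration up to approximate similarity when the source and target dimensions agree [8–11]. Here the feature dimension may exceed the label dimension, and comparisons hold only approximately and on average. The relevant curves are the helices, or screw lines, of von Neumann and Schoenberg [12]. Their classification assumes that distances depend only on parameter differences. RnC compares only distances with a common anchor, so we must derive an approximate form of that property.

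## 3 Our Approach: Measuring the Gain

**Problem Setup.** A batch has $n\ge3$ labels $y_i$ and features $v_i$. The two-view batches of [1] have $n=2N$. Write $t_{ij}$ for label distances and $s_{ij}$ for feature similarities divided by the temperature. The loss of [1] is

$$
\mathcal L=\frac1{n(n-1)}\sum_{i\ne j}\ell_{ij},\qquad
\ell_{ij}=-\log\frac{e^{s_{ij}}}{\sum_{k\in S_{ij}}e^{s_{ik}}},\qquad
S_{ij}=\{k\ne i:t_{ik}\ge t_{ij}\}.
$$

Except in Theorem 1, we use the default similarity of [1] and absorb the temperature into the features:

$$
s_{ij}=-r_{ij},\qquad r_{ij}=\|v_i-v_j\|_2,\qquad v_i\in\mathbb R^d.
$$

**The Normalized Loss.** Our central quantity is

$$
\eta=\frac{e^{\mathcal L}}{n-1}=e^{-G},
$$

and we call $G$ the *gain*. A constant encoder has $\ell_{ij}=\log|S_{ij}|$, hence $0\le G\le1$. The question is therefore: *does a small $\eta$ force order, even when $\mathcal L-L^\star$ is large?*

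**Interpretation.** We first show that a small $\eta$ makes each anchor's feature distances close to a nondecreasing function of its label distances. This leaves room for plateaus, on which no order is learned. To exclude them, we sample equally spaced labels along a segment. Each sampled feature is almost equidistant from the features $k$ steps before and after it. In fixed dimension, this forces a subsequence to be close to a helix. Squared distances along a helix obey a short linear recurrence, so they cannot be flat on one stretch without being flat throughout.

## 4 Theoretical Analysis

We state the results here and prove the theorems in Appendix A.

**Notations.** For each anchor $i$, split the other samples into *tie groups* according to $t_{ij}$. Let $\nu$ be the largest group size. The lower bound of [1] is $L^\star=\frac1{n(n-1)}\sum_\Gamma|\Gamma|\log|\Gamma|$, summed over all anchors and their groups $\Gamma$. Put $\epsilon=\mathcal L-L^\star$.

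> **Definition 1 (Violation rate).** Let $0<\delta<1$. A triplet $(i,\{j,k\})$ of distinct samples, named so that $t_{ij}\le t_{ik}$, is *$\delta$-ordered* if
> $$s_{ij}>s_{ik}+1/\delta\ \text{ when }t_{ij}<t_{ik},\qquad |s_{ij}-s_{ik}|<\delta\ \text{ when }t_{ij}=t_{ik}.$$
> Let $V_\delta$ be the fraction of triplets that are not $\delta$-ordered.

The conclusion of the main theorem of [1] is $V_\delta=0$. We begin in the same generality.

> **Theorem 1 (Arbitrary labels and similarities).** Put $a_\delta=\log(1+e^{-1/\delta})$ and $b_\delta=2\log\cosh(\delta/2)$.
>
> (a) If $n(n-1)\epsilon<\min\{a_\delta,b_\delta\}$, then $V_\delta=0$.
>
> (b) At every loss value,
> $$V_\delta\le\frac{2\epsilon}{\log\left(1+(n-2)e^{-1/\delta}/\nu\right)}+\frac{2(\nu-1)\epsilon}{(n-2)b_\delta}.$$

Part (a) contains the theorem of [1], whose proof has the smaller quantity $\log(1+e^{-\delta-1/\delta}/\nu)$ in place of $a_\delta$. For fixed $\delta$ and bounded $\nu$, part (b) gives $V_\delta\to0$ whenever $\epsilon=o(\log n)$.

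To reach larger losses, we bound an $L_1$ version of Kruskal's stress [13]. Let $R$ be the average of $r_{ij}$ over $i\ne j$.

> **Theorem 2 (Gain controls stress).** If $\eta\le1/30$, then $R\ge1/(30\eta)$, and there are nondecreasing functions $g_i:\mathbb R\to\mathbb R$ with
> $$\frac1{n(n-1)}\sum_{i\ne j}|r_{ij}-g_i(t_{ij})|\le128\,\eta R.$$

From now on, labels lie in $[0,1]^p$ and $t_{ij}=|y_i-y_j|$ for any norm $|\cdot|$, scaled so that the cube has diameter $1$.

> **Definition 2 (Regular labels).** Partition the cube into $m^p$ cubical cells of side $1/m$. The labels are *$(\kappa,m)$-regular* if every cell contains between $n/(\kappa m^p)$ and $\kappa n/m^p$ of them.

> **Theorem 3 (Main theorem).** Let the labels be $(\kappa,m)$-regular, and let the features be arbitrary points of $\mathbb R^d$. Put
> $$\zeta=\frac{e^{\mathcal L}}{n-1}+\frac1m,\qquad\alpha=\frac1{50(d+p)}.$$
> There is a constant $C$, depending only on $d,p,\kappa$ and the label norm, with the following properties.
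>
> (a) $V_\delta\le C\zeta^\alpha$ whenever $\sqrt\eta\le\delta<1$.
>
> (b) Let $\gamma=C\zeta^{\alpha/(d+p)}$. One can remove at most $\gamma n$ samples so that all remaining $i,j,k$ satisfy
> $$t_{ik}\ge t_{ij}+\gamma\quad\Longrightarrow\quad s_{ij}>s_{ik}+\eta^{-1/2}.$$

The features need not be bounded, and need not be a function of the labels. The next theorem shows how far these bounds can be improved.

> **Theorem 4 (Tightness).** Take the scalar labels $(2a-1)/(2N)$, $a=1,\dots,N$, each twice. They are $(1,N)$-regular and have $\nu\le4$.
>
> (a) Fix $d\ge2$ and $\eta_0\in(0,1)$. For all large $N$, there are features in $\mathbb R^d$ with $\eta\le\eta_0$ and $V_\delta\ge c_d\,\eta_0^{3/(d-1)}$ for every $\delta$. Here $c_d>0$ depends only on $d$.
>
> (b) Fix $\beta\in(0,1/4]$. For all large $N$, there are features in $\mathbb R^{n-1}$ with $\epsilon\le\beta\log n$ and $V_\delta\ge\beta/20$ for every $\delta$.

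By (a), no bounded gain forces $V_\delta\to0$. For $p=1$, the best exponent in Theorem 3(a) lies between $1/(50(d+1))$ and $3/(d-1)$, so it is $\Theta(1/d)$.

In (b), $\eta=O(n^{\beta-1})$ tends to zero while $V_\delta$ does not. Thus the dimension restriction cannot be dropped. Without it, the rate $\epsilon/\log n$ of Theorem 1(b) is optimal up to a constant.

**From Batch to Entire Feature Space.** The guarantee also holds for the expected loss. Both corollaries below are proved in Appendix B.

> **Corollary 1.** Suppose the label density lies between $1/\kappa$ and $\kappa$ on $[0,1]^p$. Fix an encoder into $\mathbb R^d$, and let $\bar{\mathcal L}$ be its expected loss on two-view batches of $N$ independent examples. Put $\bar\eta=e^{\bar{\mathcal L}}/(2N-1)$. For $2\sqrt{\bar\eta}\le\delta<1$, three independent augmented examples fail to be $\delta$-ordered with probability at most
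> $$C\left(\bar\eta+N^{-1/(2p)}\right)^\alpha,$$
> where $C$ depends only on $d,p,\kappa$ and the label norm.

**Connections to Final Performance.** Few violations imply that labels can be predicted from the features.

> **Corollary 2.** For $(\kappa,m)$-regular labels, let $\hat y_i$ be the mean label of the $k$ other samples nearest to $v_i$. Then, for every $\delta$,
> $$\frac1n\sum_i|\hat y_i-y_i|\le2\left(\frac{\kappa(k+1)}n\right)^{1/p}+\frac2m+\frac nk\sqrt{V_\delta}.$$

By Theorem 3, this error tends to zero with $\zeta$ if $k=\lceil n\zeta^{\alpha/4}\rceil$. No such conclusion holds for linear probes. For the labels of Theorem 4, the features $\lambda(\cos\frac{\pi y}2,\sin\frac{\pi y}2)$ have loss tending to $L^\star$ as $\lambda\to\infty$. The error of their best affine predictor does not depend on $\lambda$ and is positive for $N\ge4$.

## 5 Broader Impacts and Limitations

**Broader Impacts.** The guarantees allow a small exceptional set of samples. That set could contain an entire minority group, so the results do not replace subgroup evaluation.

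**Limitations.** The constant in Theorem 3 comes from $2d$ iterated factorials. The theorem identifies the threshold and the order of the exponent, but gives no useful numerical bound at practical feature dimensions. It also requires regular labels and Euclidean feature distances, which Theorem 1 does not. We do not analyze optimization or the gap between training loss and expected loss.

## 6 Conclusion

In fixed dimension, RnC orders almost all triplets as soon as its gain over a constant encoder is large. For scalar labels, the worst-case violation rate decays exponentially in the gain, with exponent $\Theta(1/d)$. In unrestricted dimension, the corresponding guarantee requires an excess loss of $o(\log n)$.

## A Proofs

### A.1 Proof of Theorem 1

As in [1], we treat each tie group separately. Fix an anchor $i$ and a group $\Gamma$ of size $q$. Put

$$
\pi_j=e^{-\ell_{ij}},\qquad E_\Gamma=-\sum_{j\in\Gamma}\log(q\pi_j).
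$$

Then $n(n-1)\epsilon=\sum_\Gamma E_\Gamma$. Let $c_j$ count the samples $k$ with $t_{ik}>t_{ij}$ and $s_{ik}\ge s_{ij}-1/\delta$. All $\pi_j$ with $j\in\Gamma$ have the same denominator, so

$$
\sum_{l\in\Gamma}\pi_l+c_je^{-1/\delta}\pi_j\le1\qquad(j\in\Gamma).\tag{1}
$$

The AM–GM inequality gives $E_\Gamma\ge\log(1+c_je^{-1/\delta})\ge0$. Also, for $j,k\in\Gamma$,

$$
-\log(\pi_j\pi_k)=-2\log\frac{\pi_j+\pi_k}2+2\log\cosh\frac{s_{ij}-s_{ik}}2.\tag{2}
$$

Replace $\pi_j,\pi_k$ by their mean and apply AM–GM. This gives $E_\Gamma\ge b_\delta$ if $|s_{ij}-s_{ik}|\ge\delta$. Hence any violation costs at least $\min\{a_\delta,b_\delta\}$, proving (a).

For (b), average (1) over $j$ before applying AM–GM. By concavity and $c_j\le n-2$,

$$
E_\Gamma\ge\sum_{j\in\Gamma}\log\left(1+\frac{c_je^{-1/\delta}}q\right)
\ge\frac{\sum_{j\in\Gamma}c_j}{n-2}\log\left(1+\frac{(n-2)e^{-1/\delta}}\nu\right).
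$$

Next, sum (2) over all pairs in $\Gamma$. The numbers $(\pi_j+\pi_k)/2$ have mean at most $1/q$. By Jensen's inequality, $(q-1)E_\Gamma$ is at least $b_\delta$ times the number of violating pairs inside $\Gamma$. Sum both bounds over groups and divide by the number $n(n-1)(n-2)/2$ of triplets. ∎

### A.2 Proof of Theorem 2

Put $q=n-1$. Fix an anchor $i$ and number the other samples $1,\dots,q$ by nondecreasing label distance. Suppress the index $i$ in $r_{ij}$ and $\ell_{ij}$, and set

$$
Z_j=\sum_{k\ge j}e^{-r_k},\qquad u_j=\frac{q-j+1}q,\qquad R_i=\frac1q\sum_jr_j.
$$

For $j<q$ we have $e^{-\ell_j}\le e^{-r_j}/Z_j\le\log(Z_j/Z_{j+1})$. Moreover $Z_1\le q$, and Jensen's inequality gives $Z_J\ge qu_Je^{-R_i/u_J}$. Since $e^{-\ell_J}\le1$,

$$
u_J\sum_{j\le J}e^{-\ell_j}\le u_J\left(1+\log\frac1{u_J}\right)+R_i\le1+R_i.
$$

Average over $J$ and use $q^{-1}\sum_{J\ge j}u_J\ge u_j^2/2$. This yields $\sum_ju_j^2e^{-\ell_j}\le2(1+R_i)$.

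Let $\langle\cdot\rangle$ denote the average over all ordered pairs, and put $X_{ij}=\mathcal L-\ell_{ij}$. Using $q!\ge(q/e)^q$, we have

$$
\langle X\rangle=0,\qquad\langle\log(1/u)\rangle\le1,\qquad\langle u^2e^X\rangle\le2\eta(1+R).
$$

Jensen's inequality gives $e^{-2}\le2\eta(1+R)$, so $1\le15\eta(1+R)$. As $\eta\le1/30$, it follows that $R\ge1$ and $R\ge1/(30\eta)$.

Since $\max\{X,0\}\le u^2e^X+2\log(1/u)$,

$$
\langle|X|\rangle=2\langle\max\{X,0\}\rangle\le4\eta(1+R)+4\le64\eta(1+R)\le128\eta R.
$$

Finally, define $g_i(t_{ij})=\mathcal L-\log\sum_{k\in S_{ij}}e^{-r_{ik}}$. This is nondecreasing in $t_{ij}$, so it extends to a nondecreasing function on $\mathbb R$. It satisfies $g_i(t_{ij})-r_{ij}=X_{ij}$. ∎

### A.3 A Rigidity Lemma

We need two standard tools. The first is a Procrustes bound. The second is an elementary discrete relative of the Turán–Nazarov inequality [15].

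**Lemma 1.** *Suppose corresponding squared distances in $x_0,\dots,x_k\in\mathbb R^d$ and $x'_0,\dots,x'_k\in\mathbb R^d$ differ by at most $\sigma^2$. Then some isometry $T$ of $\mathbb R^d$ satisfies $\|Tx_a-x'_a\|\le2k\sigma$ for all $a$.*

*Proof.* Translate so that $x_0=x'_0=0$. Let $X,X'$ have the other points as columns, with Gram matrices $A,B$. Their entries differ by at most $3\sigma^2/2$. Write $\|\cdot\|_*$ for the trace norm. We have $\|XX'^\top\|_*=\|A^{1/2}B^{1/2}\|_*\ge\operatorname{tr}(A^{1/2}B^{1/2})$. Therefore

$$
\min_{U\text{ orthogonal}}\|UX-X'\|_F^2
=\operatorname{tr}(A+B)-2\|XX'^\top\|_*
\le\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*.
$$

The last step is the Powers–Størmer inequality [14], valid for all positive semidefinite $A,B$. The right side is at most $3k^2\sigma^2/2$. ∎

**Lemma 2.** *Let $\chi(z)=\sum_l\chi_lz^l$ be monic of degree $q$, with all roots of modulus $1$. Let vectors $x_j$ be indexed by at most $M+1$ consecutive integers. Suppose $\|\sum_l\chi_lx_{j+l}\|\le h$ whenever the sum is defined, and $\|x_j\|\le h$ at $q$ consecutive indices. Then $\|x_j\|\le(2M+1)^qh$ for all $j$.*

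*Proof.* Work over $\mathbb C$ and induct on $q$, the case $q=0$ being trivial. For a root $\lambda$, apply the induction hypothesis to $x_{j+1}-\lambda x_j$, with polynomial $\chi(z)/(z-\lambda)$ and bound $2h$. Consecutive values of $\|x_j\|$ then differ by at most $2h(2M+1)^{q-1}$. Sum at most $M$ such differences. ∎

**Lemma 3 (Rigidity).** *For every $d$ there are an integer $K\ge3$ and a constant $C$ with the following property. Let $M$ be a positive multiple of $K$. Suppose $w_0,\dots,w_M\in\mathbb R^d$ have diameter at most $1$ and*

$$
\big|\,\|w_a-w_{a+k}\|-\|w_a-w_{a-k}\|\,\big|\le\xi
$$

*whenever the indices are in range. Suppose also that $\beta:=M^{d+2}\xi^{1/4}\in(0,1]$.*

*(i) There are a divisor $P$ of $K$, an isometry $T$ and a point $o$ such that $\|w_{jP}-T^jo\|\le C\beta$ for $0\le j\le M/P$.*

*(ii) With $\omega=\max_{M-K\le a\le M}\big|\|w_M-w_0\|-\|w_a-w_0\|\big|$, we have*

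$$
\|w_M-w_0\|^2\le CM^{d+3}(\omega+\beta).
$$

*Proof.* Constants in this proof depend only on $d$. Define

$$
F=(d+1)!,\quad k_0=1,\quad P_s=(k_s+1)!,\quad k_{s+1}=P_s(F+d+1),\quad K=2k_{2d}.
$$

For $s<2d$, the integer $P_s$ divides $K$, and $(d+2)P_s\le k_{2d}$.

Put $\sigma=\sqrt{2M\xi}$, which is at most $1$, and $D(a,b)=\|w_a-w_b\|^2$. By hypothesis, shifting a pair $(a,b)$ by $b-a$ changes $D$ by at most $2\xi$. Iterating gives

$$
|D(a+h,b+h)-D(a,b)|\le\sigma^2\quad\text{if }b-a\text{ divides }h,\tag{3}
$$

provided all four indices are in range.

**Step 1: find a window spanned by each of its short subwindows.** A window of length $k$ is a set $W=\{a,\dots,a+k\}$. Put $u_b=w_{b+1}-w_b$ and

$$
A_W=\sigma^2\mathrm{Id}+\sum_{b=a}^{a+k-1}u_bu_b^\top.
$$

Then $\sigma^{2d}\le\det A_W\le(1+k)^d$.

Start with $H_{2d}=\{0,\dots,k_{2d}\}$. Successively choose $H_s\subset H_{s+1}$ to minimize the determinant among subwindows of length $k_s$. The $2d$ ratios $\det A_{H_{s+1}}/\det A_{H_s}$ have product at most $C\sigma^{-2d}$, so one of them is at most $C/\sigma$. For that $s$, write $H=H_{s+1}$, $k=k_s$ and $P=P_s$.

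Let $W\subset H$ have length $k$. All eigenvalues of $A_W^{-1}A_H$ are at least $1$. By minimality of $H_s$, their product is at most $C/\sigma$. Hence

$$
A_H\preceq(C/\sigma)A_W.\tag{4}
$$

**Step 2: one isometry shifts all of $H$.** The window $H+P$ is in range because $M\ge2k_{2d}$. In a window of length $k+1$, every nonzero index difference divides $P$. By (3) and Lemma 1, each such subwindow of $H$ has an isometry taking its points $w_b$ to within $C\sigma$ of $w_{b+P}$.

Two consecutive such subwindows overlap in a window $W$ of length $k$, on which their isometries agree to within $C\sigma$. Let $\Delta$ be the difference of their linear parts. Then $\|\Delta\|_F^2\le4d$, and $\|\Delta u_b\|\le C\sigma$ for the steps in $W$. Thus $\operatorname{tr}(\Delta A_W\Delta^\top)\le C\sigma^2$.

By (4), $\operatorname{tr}(\Delta A_H\Delta^\top)\le C\sigma$. So $\|\Delta u_b\|\le C\sqrt\sigma$ for all steps in $H$, and the two isometries agree to within $C\sqrt\sigma$ at every point indexed by $H$. There are at most $K$ subwindows, and these errors add. The first isometry $T$ therefore satisfies

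$$
\|Tw_b-w_{b+P}\|\le C\sqrt\sigma\qquad(b\in H).\tag{5}
$$

**Step 3: transport a recurrence from $H$ to the whole sequence.** Put $z_j=w_{jP}$. The window $H$ contains $j_0P,\dots,(j_0+F+d)P$ for some $j_0$. Let $o_j=T^{j-j_0}z_{j_0}$ for $j\in\mathbb Z$. By (5),

$$
\|z_j-o_j\|\le C\sqrt\sigma\qquad(j_0\le j\le j_0+F+d).\tag{6}
$$

Let $U$ be the orthogonal linear part of $T$, and put $\chi(z)=(z-1)\det(z\,\mathrm{Id}-U)$. This polynomial has degree $d+1$, bounded real coefficients, and roots of modulus $1$. Since $o_{j+1}-o_j=U^j(o_1-o_0)$, the Cayley–Hamilton theorem gives $\sum_l\chi_lo_{j+l}=0$. By (6), the residual $\rho_j=\sum_l\chi_lz_{j+l}$ has norm at most $C\sqrt\sigma$ for $j_0\le j<j_0+F$.

Because $\sum_l\chi_l=0$,

$$
\|\rho_j\|^2=-\frac12\sum_{l,l'}\chi_l\chi_{l'}D\big((j+l)P,(j+l')P\big).
$$

Each nonzero $(l-l')P$ divides $FP$. By (3), shifting $j$ by any multiple of $F$ changes this expression by at most $C\sigma^2$. Hence $\|\rho_j\|\le C\sqrt\sigma$ wherever $\rho_j$ is defined. Lemma 2, applied to $z_j-o_j$, gives

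$$
\|z_j-o_j\|\le CM^{d+1}\sqrt\sigma\le C\beta\qquad(0\le j\le M/P).
$$

This proves (i).

**Step 4: exclude a plateau.** Split the translation part of $T$ along $\ker(\mathrm{Id}-U)$ and its orthogonal complement, which is the range of $\mathrm{Id}-U$. This gives vectors $x,b,u$ with $Ub=b$ and $o_j=x+jb+U^ju$.

Consequently, $\phi_j=\|o_j-w_0\|^2$ is a polynomial of degree at most two in $j$ plus $2\langle x-w_0,U^ju\rangle$. The sequence $\phi_j-D(0,M)$ therefore satisfies the recurrence with polynomial $(z-1)^3\det(z\,\mathrm{Id}-U)$, of degree $d+3$.

By (i), this sequence has absolute value at most $2\omega+C\beta$ at the last $d+3$ indices up to $M/P$. Lemma 2 gives $|\phi_0-D(0,M)|\le CM^{d+3}(\omega+\beta)$. Since $\phi_0\le C\beta$, this proves (ii). ∎

### A.4 Proof of Theorem 3

Constants now depend on $d,p,\kappa$ and the label norm. By enlarging the constant in the theorem, we may assume that $\zeta$ is sufficiently small. In particular, Theorem 2 applies.

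Put $\theta=\zeta^{1/3}$, so that $\eta\le\theta^3$ and $1/m\le\theta^3$. Take $K$ from Lemma 3. Throughout, $M$ is a sufficiently large multiple of $K$ satisfying

$$
\theta\le M^{-(8d+p+22)}.\tag{7}
$$

We choose its value at the end.

Set $e_{ij}=|r_{ij}-g_i(t_{ij})|$ for $i\ne j$, and $e_{ii}=0$. For all indices, distinct or not,

$$
t_{ij}<t_{ik}\quad\Longrightarrow\quad r_{ij}\le r_{ik}+e_{ij}+e_{ik}.\tag{8}
$$

**Random probes.** A *probe* is a pair $Z=(Y,I)$, where $Y$ is uniform in the cube and $I$ is a uniformly chosen sample whose label is in the cell of $Y$. Regularity gives $1/(\kappa n)\le\Pr(I=i)\le\kappa/n$.

Let $Z,Z',Z''$ be independent probes, and put $t=|Y-Y'|$. Then

$$
|t_{II'}-t|\le2/m,\qquad\mathbb E\,r_{II'}\le CR,\qquad\mathbb E\,e_{II'}\le C\eta R.
$$

Conditionally on $Z$, the variable $t\in[0,1]$ has density at most $C$, because the volume of a norm ball of radius $t$ is proportional to $t^p$.

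Given $0=\lambda_0<\dots<\lambda_M=1$, a *chain* from $Z$ to $Z'$ consists of pairs $Z_a=(Y_a,I_a)$ with $Y_a=Y+\lambda_a(Y'-Y)$. Its endpoints are $Z$ and $Z'$. The intermediate samples $I_a$ are drawn independently and uniformly from the cells of the $Y_a$.

For $a\ne b$, the map $(Y,Y')\mapsto(Y_a,Y_b)$ has absolute Jacobian $|\lambda_a-\lambda_b|^p$. Thus, for every nonnegative measurable $f$,

$$
\mathbb Ef(Z_a,Z_b)\le|\lambda_a-\lambda_b|^{-p}\,\mathbb Ef(Z,Z').\tag{9}
$$

**Step 1: separated labels have separated features.** We claim that

$$
\Pr\left(t\ge\frac3M,\ r_{II'}<\frac R{4\kappa M}\right)\le CM^{2p+2}\eta\le CM^2\theta.\tag{10}
$$

Take a chain from $Z$ to $Z''$ with $\lambda_a=1-(1-a/M)^2$. The increments of $\lambda_a$ lie in $[M^{-2},2/M]$ and decrease by $2/M^2$ at each step. Put

$$
S=e_{II'}+e_{II''}+\sum_{a<M}\left(e_{I_aI_{a+1}}+e_{I_{a+1}I_a}\right).
$$

By (9), $\mathbb ES\le CM^{2p+1}\eta R$.

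Suppose $t\ge3/M$. If $|Y-Y''|\ge1/M$, then $4/m<2/M^3$ gives

$$
t_{II'}>t_{I_0I_1}>t_{I_1I_2}>\dots>t_{I_{M-1}I_M}.
$$

Repeated use of (8) bounds every $r_{I_aI_{a+1}}$ by $r_{II'}+S$. Hence $r_{II''}\le M(r_{II'}+S)$. If instead $|Y-Y''|<1/M$, then $t_{II''}<t_{II'}$, and the same bound follows directly from (8).

The triangle inequality gives $R\le\frac2n\sum_jr_{ij}$ for every $i$. Thus $\mathbb E[r_{II''}\mid Z,Z']\ge R/(2\kappa)$. On the event in (10), we must therefore have $\mathbb E[S\mid Z,Z']\ge R/(4\kappa M)$. Markov's inequality and (7) prove the claim.

**Step 2: most pairs are accurate.** Let $\bar g_i$ be $g_i$ clipped to $[0,R/\theta]$. Call $(Z,Z')$ *accurate* if $|r_{II'}-\bar g_I(t)|\le\theta R$. We claim that

$$
\Pr\big((Z,Z')\text{ is not accurate}\big)\le C\theta.\tag{11}
$$

The event $I=I'$ has probability at most $m^{-p}$. By Markov's inequality, the events $r_{II'}>R/\theta$ and $e_{II'}>\theta R/2$ have probability at most $C\theta$. Outside these three events, $|r_{II'}-\bar g_I(t_{II'})|\le\theta R/2$.

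Monotonicity and the density bound give

$$
\mathbb E\big[|\bar g_I(t_{II'})-\bar g_I(t)|\,\big|\,Z\big]
\le C\int_{\mathbb R}\left(\bar g_I\left(x+\tfrac2m\right)-\bar g_I\left(x-\tfrac2m\right)\right)dx
\le\frac{CR}{m\theta}\le C\theta^2R.
$$

Another application of Markov's inequality proves (11).

**Step 3: the fitted functions rarely have plateaus.** We claim that, for $\mu=cM^{-(d+4)}R$ with a suitable constant $c>0$,

$$
\Pr\left(t\ge\frac3M,\ \bar g_I(t)-\bar g_I\left(t-\frac KM\right)<2\mu\right)\le CM^{p+2}\theta.\tag{12}
$$

Take a chain from $Z$ to $Z'$ with $\lambda_a=a/M$. By (9)–(11), outside an event of probability $CM^{p+2}\theta$, the following hold whenever $t\ge3/M$:

- all ordered pairs $(Z_a,Z_b)$ with $a\ne b$ are accurate;
- $\rho:=r_{II'}\ge R/(4\kappa M)$.

Accuracy and (7) give $r_{I_0I_a}\le\rho+2\theta R\le2\rho$. So the points $w_a=v_{I_a}/(4\rho)$ have diameter at most $1$.

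Both $r_{I_aI_{a+k}}$ and $r_{I_aI_{a-k}}$ are within $\theta R$ of $\bar g_{I_a}(kt/M)$. We may therefore take $\xi=2\kappa M\theta$ in Lemma 3. By (7),

$$
M^{d+3}\beta=M^{2d+5}\xi^{1/4}\le CM^{-1/4},
$$

so the lemma applies for large $M$. Since $\|w_M-w_0\|^2=1/16$, part (ii) forces $\omega\ge c'M^{-(d+3)}$ for a constant $c'>0$.

With $c=c'/(3\kappa)$, some $a\in[M-K,M]$ thus satisfies $|r_{I_0I_M}-r_{I_0I_a}|\ge3\mu$. By (7), $2\theta R\le\mu$. As $at/M\ge t-K/M$,

$$
\bar g_I(t)-\bar g_I(t-K/M)\ge\bar g_I(t)-\bar g_I(at/M)\ge3\mu-2\theta R\ge2\mu.
$$

This proves (12).

**Step 4: bad triples are rare.** Call an ordered triple $(i,j,k)$ *bad* if

$$
t_{ik}\ge t_{ij}+2K/M\qquad\text{and}\qquad r_{ik}<r_{ij}+\mu.
$$

If $t_{II'}\ge t_{II''}+2K/M$, then $t\ge|Y-Y''|+K/M\ge3/M$. Suppose also that $(Z,Z')$ and $(Z,Z'')$ are accurate and the event in (12) does not occur. Then $r_{II'}-r_{II''}\ge2\mu-2\theta R\ge\mu$. Consequently,

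$$
\Pr\big((I,I'',I')\text{ is bad}\big)\le CM^{p+2}\theta.\tag{13}
$$

Both choices of $M$ below satisfy $M\le\zeta^{-\alpha}\le\eta^{-\alpha}$. This implies (7), since $50(d+p)/3\ge8d+p+22$. Also $\alpha(d+4)\le1/20$, so Theorem 2 gives, for small $\zeta$,

$$
\mu\ge\frac c{30}\,\eta^{-19/20}>2\eta^{-1/2}.\tag{14}
$$

**Proof of (a).** Let $M$ be the largest multiple of $K$ not exceeding $\zeta^{-\alpha}$. The right side of (13) is at most $C/M$. By the density bound, so is $\Pr(|t_{II'}-t_{II''}|<2K/M)$.

Each ordered triple of samples has probability at least $(\kappa n)^{-3}$. Hence all but a fraction $C/M\le C\zeta^\alpha$ of the triplets have distinct label distances and are correctly ordered with margin at least $\mu$. By (14), this margin exceeds $1/\delta$.

**Proof of (b).** Let $M$ be the largest multiple of $K$ not exceeding $\zeta^{-\alpha/(d+p)}$. Choose a sample $o$ with $\frac1n\sum_jr_{oj}\le R$. Remove the at most $n/M$ samples with $r_{oj}>MR$.

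Partition the label cube into sets of diameter at most $1/M$. Partition the feature ball of radius $MR$ around $v_o$ into sets of diameter at most $\mu/8$. This can be done so that the remaining samples fall into at most $CM^A$ joint classes, where $A=p+d(d+5)$. Remove every class with fewer than $nM^{-A-1}$ samples. In total, at most $Cn/M$ samples are removed.

Three independent probes land in any three prescribed retained classes with probability at least $\kappa^{-3}M^{-3A-3}$. Since $50(d+p)^2/3\ge3A+p+6$, the bound in (13) is at most $CM^{-3A-4}$, which is smaller. Every ordered triple of retained classes therefore contains a triple that is not bad.

Moving $i,j,k$ within their classes changes $t_{ik}-t_{ij}$ by at most $4/M$, and changes $r_{ik}-r_{ij}$ by at most $\mu/2$. So all retained samples satisfy

$$
t_{ik}\ge t_{ij}+\frac{2K+4}M\quad\Longrightarrow\quad r_{ik}\ge r_{ij}+\frac\mu2.
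$$

Together with (14), this proves (b). ∎

### A.5 Proof of Theorem 4

For each anchor, the label distances lie in $\{0,1/N,\dots,1-1/N\}$, and each value occurs at most four times.

**(a)** Constants here depend only on $d$. For $1\le\lambda\le n$, take

$$
v_i=\frac\lambda{\sqrt2}\left(\cos\frac{\pi y_i}2,\ \sin\frac{\pi y_i}2\right)^{\otimes(d-1)}.
$$

These symmetric tensors lie in a Euclidean space of dimension $d$. Their distances are $r_{ij}=\lambda\rho(t_{ij})$, where $\rho(t)^2=1-\cos^{d-1}(\pi t/2)$.

Since $\rho(t)^2\le(d-1)\sin^2(\pi t/2)$ and $\cos(\pi t/2)\ge1-t$, differentiation gives $\rho'(t)\ge\frac\pi4(1-t)^{d-2}$. For $t\le t'\le1$, integration over the first half of $[t,t']$ yields

$$
\rho(t')-\rho(t)\ge c(t'-t)(1-t)^{d-2}.
$$

It follows that

$$
e^{\ell_{ij}}\le4\sum_{l\ge0}\exp\left(-c\lambda(1-t_{ij})^{d-2}\frac lN\right)\le\frac{Cn}{\lambda(1-t_{ij})^{d-2}}.
$$

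The average of $-\log(1-t_{ij})$ is at most $\frac4{n-1}\sum_{l=1}^N\log(N/l)\le4$. Hence $\eta\le C_1/\lambda$ for a constant $C_1\ge1$. Choose $\lambda=C_1/\eta_0$, which is at most $n$ for large $N$.

Put $h=\frac2\pi\lambda^{-1/(d-1)}$. For $t\ge1-h$,

$$
0\le1-\rho(t)\le\cos^{d-1}(\pi t/2)\le1/\lambda.
$$

Consider triplets with $y_i\le h/2$ and with distinct labels $y_j,y_k\ge1-h/2$. They have $|r_{ij}-r_{ik}|\le1$, so they violate $\delta$-order for every $\delta<1$. Their fraction tends to $h^3/8$, which proves (a).

**(b)** For $i\ne j$ with $y_i\le y_j$, define

$$
Q_{ij}=Q_{ji}=\begin{cases}2-y_i&\text{if }y_i\le\beta\text{ and }y_j\ge3/4,\\ t_{ij}&\text{otherwise.}\end{cases}
$$

We realize these values by the standard perturbation of a simplex (see, e.g., [17]). Set $r_{ii}=0$ and $r_{ij}=B+\lambda Q_{ij}$. Schoenberg's criterion [16] says that these are distances in $\mathbb R^{n-1}$ if $\sum_{i,j}x_ix_jr_{ij}^2\le0$ whenever $\sum_ix_i=0$. On that subspace, the form divided by $B^2$ tends to $-\|x\|^2$ as $B\to\infty$. So the criterion holds for large $B$, and the loss does not depend on $B$.

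For an anchor with $y_i\le\beta$, the samples with labels at least $3/4$ are the farthest ones. They share a single value $Q_{ij}>1$, and we call these ordered pairs *flat*. For an anchor with $y_i\ge3/4$, the samples with labels at most $\beta$ are the farthest ones, and their values exceed $1$ and increase strictly with label distance. Thus $Q$ preserves all comparisons and ties, except strict comparisons between two flat pairs.

As $\lambda\to\infty$, the term $\ell_{ij}$ of each non-flat pair tends to the logarithm of its tie-group size. Each flat pair has $\ell_{ij}\le\log n$, and flat pairs form a fraction $\beta/4+o(1)$ of all pairs. For large $N$ and then large $\lambda$, we obtain $\epsilon\le\beta\log n$.

Finally, every triplet with $y_i\le\beta$ and distinct labels $y_j,y_k\ge3/4$ is a violation. Their fraction tends to $\beta/16$. ∎

## B Additional Theoretical Analysis

**Proof of Corollary 1.** We may assume that $N$ is large. The condition on $\delta$ gives $\bar\eta<1$, so $\bar{\mathcal L}\le\log(2N)$. Let $P_\delta$ be the probability to be bounded, and put $m=\lfloor N^{1/(2p)}\rfloor$. Consider three events for a random batch.

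1. The loss is at most $\bar{\mathcal L}+1$. Since $\mathcal L\ge0$, Markov's inequality gives this probability at least $1/(1+\log(2N))$.
2. The labels are $(2\kappa,m)$-regular. By Chernoff's bound, this fails with probability at most $2\sqrt N e^{-c\sqrt N}$.
3. $|V_\delta-\mathbb EV_\delta|\le N^{-1/4}$. Replacing one example and its two views changes $V_\delta$ by $O(1/N)$. By the Efron–Stein and Chebyshev inequalities, this fails with probability $O(N^{-1/2})$.

For large $N$, some batch satisfies all three. It has $\eta\le e\bar\eta\le\delta^2$, so Theorem 3(a) applies to it. Only a fraction $O(1/N)$ of triplets use an example twice, so $\mathbb EV_\delta=P_\delta+O(1/N)$. Therefore

$$
P_\delta\le C(e\bar\eta+1/m)^\alpha+N^{-1/4}+O(1/N),
$$

which gives the stated bound. ∎

**Proof of Corollary 2.** Put $\gamma=2(\kappa(k+1)/n)^{1/p}+2/m$. We may assume $\gamma<1$. The set $y_i+\frac\gamma2([0,1]^p-y_i)$ lies in the cube and meets at least $(\gamma m/2)^p$ cells. These cells contain at least $k+1$ labels, all within distance $\gamma$ of $y_i$.

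Suppose $a_i$ of the $k$ selected neighbors of $i$ have label distance greater than $\gamma$. Then at least $a_i$ unselected samples other than $i$ have label distance at most $\gamma$. Pairing the two kinds gives $a_i^2$ violations with anchor $i$.

Thus $\sum_ia_i^2\le n^3V_\delta$, and the Cauchy–Schwarz inequality gives $\frac1n\sum_ia_i\le n\sqrt{V_\delta}$. The claim follows from $|\hat y_i-y_i|\le\gamma+a_i/k$. ∎
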